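# Which Exponential Families Can Be Learned in KL Divergence? Minimax Rates and a Converse for Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Priol et al. (2021) asked for non-asymptotic bounds on the expected Kullback–Leibler (KL) divergence from a true distribution in an exponential family to its maximum likelihood (MLE) or maximum a posteriori (MAP) estimate. We determine which bounds can hold. We consider well-specified, regular, minimal families of dimension $d$, and estimators that return a member of the family. First, a risk bound is attainable if and only if it passes a deterministic test on the log-partition function, up to a universal factor in the risk and a factor $O(d^3\log 2d)$ in the sample size. Second, the MLE has finite worst-case risk for infinitely many sample sizes if and only if the log-partition function is self-concordant with some constant. Its risk is then $(1+o(1))\,d/2n$, uniformly over parameters. Third, for a fixed family on a finite set, the minimax rate is either $1/n$ or $(\log n)/n$. A hierarchical log-linear model has rate $1/n$ exactly when it is decomposable. Finally, the gamma family with unknown shape and the beta and Dirichlet families have infinite minimax risk at every sample size.

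## 1 INTRODUCTION

**Models.** Fitting an exponential family to $n$ samples is among the oldest tasks in statistics. The usual score of the fit is its excess log-loss, which equals $\mathrm{KL}(p_\theta\|p_{\hat\theta})$. At a fixed parameter $\theta$, classical asymptotics put this loss at the scale $d/2n$. They do not say how large $n$ must be, nor whether one $n$ serves all $\theta$.

**Estimators.** Le Priol et al. (2021) raised the problem of bounding the expected loss of the MLE and of the conjugate MAP at finite $n$. They solved the case of a gamma distribution with known shape, and observed that the categorical MLE has infinite risk for every $n$. Hendrikx (2024) treated Gaussians with unknown mean and variance through stochastic mirror descent. Sellke and Yin (2025) proved that the risk of the MLE decreases with $n$ in Gaussian and gamma models.

**Sufficient conditions.** For more general models, finite-sample guarantees hold with high probability under control of higher derivatives, such as self-concordance (Kakade et al., 2010; Ostrovskii and Bach, 2021). Results that need no such control concern other losses: the KL with reversed arguments (Chowdhury et al., 2023) or the Hellinger distance (Baraud et al., 2017). The minimax KL theory of Yang and Barron (1999) relies on mixtures, which leave the family. These works do not say whether their assumptions are needed, or whether another prior or estimator could remove them. This leads to our question:

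$$\boxed{\textit{Which upper bounds on }\ \mathbb E\,\mathrm{KL}(p_\theta\|p_{\hat\theta})\ \textit{ can hold, for the MLE or for any estimator?}}\tag{$\star$}$$

**Contributions.** After formalizing $(\star)$ in §3 and giving two examples in §4, we prove the following for regular minimal families.

- We characterize the attainable risk bounds, and hence the minimax risk over any set of parameters, up to a constant in the risk and a polynomial in $d$ in the sample size (§5).
- We show that self-concordance is necessary and sufficient for the MLE to have finite worst-case risk for infinitely many $n$. For fixed $d$, the self-concordance constant also determines the sample size at which the rate $d/n$ begins (§6).
- We find the order in $n$ of the minimax risk of every family on a finite set (§7).

Table 1 lists some consequences.

**Table 1.** Worst-case risk over all parameters. The family is fixed and $n\to\infty$. Entries $\infty$ hold for every $n$.

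| Family | MLE | Best estimator |
|---|---|---|
| Self-concordant (Gaussian, gamma with known shape) | $(1+o(1))\,d/2n$ | order $1/n$ |
| Decomposable log-linear (categorical, Ising on a forest) | $\infty$ | order $1/n$ |
| Other hierarchical log-linear (Ising with a cycle) | $\infty$ | order $(\log n)/n$ |
| Gamma with unknown shape, beta, Dirichlet | $\infty$ | $\infty$ |

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(a,r)$ for a closed ball. Positive constants $c,C$ may change from line to line.

## 2 TECHNICAL BACKGROUND

We consider densities $p_\theta(x)=\exp(\langle\theta,T(x)\rangle-A(\theta))$ with respect to a measure $\nu$, where $T(x)\in\mathbb R^d$ and $d\ge1$. Throughout, the family is *minimal* ($T$ is not concentrated on a hyperplane) and *regular* ($\Theta=\{A<\infty\}$ is open and nonempty). See Barndorff-Nielsen (1978) for the facts below.

**Duality.** The function $A$ is closed, strictly convex and smooth on $\Theta$. The map $\theta\mapsto\mu=\nabla A(\theta)=\mathbb E_\theta T$ is a bijection onto $\mathcal M$, the interior of the convex hull of the support of $T$. Its inverse is $\nabla A^*$.

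**The loss.** We write
$$D(\theta\|\eta):=\mathrm{KL}(p_\theta\|p_\eta)=A(\eta)-A(\theta)-\langle\mu,\eta-\theta\rangle .$$
As a function of $\eta$, it is convex, and its sublevel sets are compact subsets of $\Theta$. The function $\Lambda_\theta(u):=D(\theta\|\theta+u)$ is the cumulant generating function of $T-\mu$ under $p_\theta$. For $y\in\mathbb R^d$, put
$$I_\theta(y):=\sup_u\,\{\langle u,y-\mu\rangle-\Lambda_\theta(u)\}=A^*(y)+A(\theta)-\langle\theta,y\rangle .\tag{1}$$
If $y$ is the mean of $T$ under $p_{\theta_0}$, then $I_\theta(y)=D(\theta_0\|\theta)$.

**Self-concordance.** The function $A$ is *$M$-self-concordant* if, for all $\theta\in\Theta$ and $u\in\mathbb R^d$,
$$|\nabla^3A(\theta)[u,u,u]|\le 2M\,(\nabla^2A(\theta)[u,u])^{3/2}.$$
In words, every linear statistic has skewness at most $2M$ under every member of the family. We call $A$ *self-concordant* if this holds for some finite $M$.

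## 3 PROBLEM FORMULATION

We observe $n$ independent samples from $p_\theta$. An *estimator* is a measurable, possibly randomized, function of the data with values in $\Theta$. Its *risk* is $\mathbb E_\theta D(\theta\|\hat\theta)$. This covers the MAP under any prior, and every stochastic optimization method whose output lies in $\Theta$. The minimax risk over $S\subseteq\Theta$ is
$$\mathcal R_n(S):=\inf_{\hat\theta}\,\sup_{\theta\in S}\,\mathbb E_\theta D(\theta\|\hat\theta),\qquad \mathcal R_n:=\mathcal R_n(\Theta).$$

**Problem 1 (All estimators).** Given $r:\Theta\to(0,\infty]$, decide from $A$ alone whether some estimator has risk at most $r(\theta)$ at every $\theta$.

The MLE is $\nabla A^*(\bar T_n)$, where $\bar T_n$ is the sample mean of $T$. We give it infinite loss when $\bar T_n\notin\mathcal M$, and write $R_n^{\rm MLE}(\theta)$ for its risk.

**Problem 2 (The MLE).** Identify the families in which $R_n^{\rm MLE}(\theta)$ admits bounds that do not depend on $\theta$.

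## 4 ILLUSTRATING EXAMPLES

### 4.1 Gamma, Beta and Dirichlet

For a gamma distribution with known shape $a$, the MLE has infinite risk when $na\le1$ (Le Priol et al., 2021). One might blame the MLE and look for a better prior. When the shape is unknown, no prior gives a uniform bound.

**Proposition 1.** *For the two-parameter gamma family, the beta family and every Dirichlet family, $\mathcal R_n=\infty$ for all $n\ge1$.*

The proof is in App. B. Its idea is that a small shape makes the data weak evidence against much larger scales. The likelihood of such a scale decays more slowly than the loss from ignoring it grows.

### 4.2 Three Binary Variables

The Ising model on a triangle, with external fields, consists of the positive distributions on $\{0,1\}^3$ such that
$$p(e_1)p(e_2)p(e_3)p(e_4)=p(o_1)p(o_2)p(o_3)p(o_4).$$
Here the $e_i$ and $o_i$ are the points of even and odd parity. Give each $o_i$ mass $1/n$, and give $e_3,e_4$ mass close to $1/2$. Then $p(e_1)p(e_2)$ has order $n^{-4}$.

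Informally, $n$ samples cannot tell whether $e_1$ or $e_2$ has mass $1/n$. The constraint prevents an estimator from protecting both points cheaply, and the wrong choice costs about $(\log n)/n$. Theorem 4 makes this rigorous.

In both examples, the obstacle is a set of plausible parameters that no single member of the family predicts well. We now show that this is the only obstacle.

## 5 ATTAINABLE RISK BOUNDS

### 5.1 A Deterministic Test

Call $r:\Theta\to(0,\infty]$ *$t$-feasible* if, for every $\theta_0\in\Theta$, there is $\eta\in\Theta$ such that
$$D(\theta\|\eta)\le r(\theta)\,e^{\,t\,D(\theta_0\|\theta)}\qquad\text{for all }\theta\in\Theta .\tag{2}$$
One may think of $\theta_0$ as a summary of the data and of $\eta$ as the prediction. The allowed loss at $\theta$ grows exponentially with the evidence against $\theta$. Both directions of the KL appear in (2), and there is no expectation over datasets.

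**Theorem 1 (Attainable bounds).** *Let $c_d=10d(d+1)\log(2e(d+1))$.*

*(a) If an estimator based on $n$ samples has risk at most $r(\theta)$ for all $\theta$, then $2e\,r$ is $2(d+1)n$-feasible.*

*(b) If $r$ is $t$-feasible with $t\ge1$, and $n\ge c_dt$, then some estimator based on $n$ samples has risk at most $2r(\theta)$ for all $\theta$.*

The proof is in App. A. The estimator in (b) first computes a centerpoint $\tilde\mu$ of $2d(d+1)$ block means of $T$. It then minimizes the worst likelihood-weighted loss:
$$\hat\theta\in\arg\min_{\eta\in\Theta}\ \sup_{\theta\in\Theta}\ \frac{D(\theta\|\eta)}{r(\theta)}\,e^{\,t(\langle\theta,\tilde\mu\rangle-A(\theta))}.\tag{3}$$
Rules of this form were studied by Cattaneo (2013). We make no claim about the cost of computing (3).

### 5.2 The Minimax Risk

For nonempty $S\subseteq\Theta$, define
$$\rho_S(t):=\sup_{\theta_0\in\Theta}\ \inf_{\eta\in\Theta}\ \sup_{\theta\in S}\ D(\theta\|\eta)\,e^{-tD(\theta_0\|\theta)},\qquad\rho:=\rho_\Theta .$$
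Taking $r$ constant on $S$ and infinite elsewhere in Theorem 1 gives the following.

**Corollary 1.** *We have*
$$\frac1{2e}\,\rho_S\big(2(d+1)n\big)\ \le\ \mathcal R_n(S)\ \le\ 2\,\rho_S(n/c_d),$$
*where the lower bound holds for all $n\ge1$ and the upper bound for $n\ge c_d$. In particular, $\mathcal R_n(S)\to0$ if and only if $\rho_S(t)\to0$.*

Moduli of continuity are known to govern the estimation of linear functionals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Corollary 1 plays the same role for the whole distribution under an unbounded, asymmetric loss. Helly's theorem reduces the problem to $d+1$ hypotheses at a time.

## 6 THE MLE AND SELF-CONCORDANCE

Self-concordance usually enters statistics as an assumption that makes a proof work. For the MLE, it is the exact answer to Problem 2.

**Theorem 2 (Characterization).** *The following are equivalent:*

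1. *$A$ is self-concordant;*
2. *$\sup_\theta R_n^{\rm MLE}(\theta)<\infty$ for infinitely many $n$;*
3. *$\sup_\theta|nR_n^{\rm MLE}(\theta)-d/2|\to0$ as $n\to\infty$.*

There is thus no intermediate behavior. Either the classical asymptote holds uniformly, or the worst-case risk is infinite for all but finitely many $n$. The constant $M$ also has a statistical meaning.

**Theorem 3 (Critical sample size).**

*(a) If $A$ is $M$-self-concordant and $n\ge16dM^2$, then $|nR_n^{\rm MLE}(\theta)-d/2|\le C_dM/\sqrt n$ for all $\theta$, where $C_d$ depends only on $d$.*

*(b) Let $N\ge1$ be an integer. If $\sup_\theta R_n^{\rm MLE}(\theta)\le K/n$ for all $n\ge N$, then $A$ is $M$-self-concordant with $M^2\le C(d,K)\,N$.*

Let $M$ be the smallest self-concordance constant. The bound $R_n^{\rm MLE}\le d/n$ then holds uniformly from a sample size of order $1+M^2$, and no earlier, up to factors depending on $d$.

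Part (a) is an in-expectation counterpart of the results of Ostrovskii and Bach (2021). We prove it in App. C without optimizing the dependence on $d$. The main content of both theorems is the converse, proved in App. D. That proof normalizes sublevel sets by John's theorem and passes to a limit, a device borrowed from the regularity theory of the Monge–Ampère equation (Caffarelli, 1991). It gives no explicit value for $C(d,K)$.

**Remark.** Condition 1 holds when $T$ has a log-concave density, by the third-moment inequality of Bubeck and Eldan (2015). Bounded support alone is not enough. By Theorem 2, the categorical and Dirichlet log-partition functions are not self-concordant. Since conjugation preserves self-concordance, neither are their entropies, contrary to a remark of Le Priol et al. (2021, §5.3).

## 7 FINITE SAMPLE SPACES

Let the sample space $\mathcal X$ be finite, with $\nu(x)>0$ for all $x$. The MLE then has infinite risk, because all samples may fall on one vertex of $\overline{\mathcal M}$. For the full simplex, smoothing restores the rate $1/n$ (Braess and Sauer, 2004). Corollary 1 lets us treat every other family.

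Let $\mathcal L$ be the space of functions on $\mathcal X$ spanned by $1$ and the coordinates of $T$. Call $(J,f_0)$ *admissible* if $J\subseteq\mathcal X$, $f_0\in\mathcal L$, $f_0\ge0$ on $J$, and $f_0\le0$ off $J$. Put
$$\mathcal P(J,f_0):=\{f\in\mathcal L:\ f=f_0\text{ on }J,\ \ f\le0\text{ off }J\}.$$
Here $f$ stands for the logarithm of the expected counts and $J$ for the observed points. The polyhedron describes what the data leave undetermined.

**Condition (C).** For every admissible $(J,f_0)$, a single $\hat f\in\mathcal P(J,f_0)$ vanishes at each $x\notin J$ where some member of $\mathcal P(J,f_0)$ vanishes.

**Theorem 4 (Dichotomy).** *For a family on a finite set, $\mathcal R_n\asymp1/n$ if (C) holds, and $\mathcal R_n\asymp(\log n)/n$ otherwise. The implied constants depend on the family.*

A *hierarchical model* has finitely many variables, each with finitely many and at least two states, and a simplicial complex $\Delta$ containing every variable. The measure $\nu$ is uniform, and $\mathcal L$ consists of sums of functions that each depend on one face of $\Delta$. The model is *decomposable* if $\Delta$ is the clique complex of a chordal graph (Lauritzen, 1996).

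**Corollary 2.** *A hierarchical model has $\mathcal R_n\asymp1/n$ if it is decomposable, and $\mathcal R_n\asymp(\log n)/n$ otherwise. In particular, the Ising model with external fields on a fixed graph has rate $1/n$ if and only if the graph is a forest.*

Both results are proved in App. E. The logarithm is the price of staying in the model, since add-one smoothing over all of $\mathcal X$ has risk at most $|\mathcal X|/n$.

## 8 CONCLUSION

The general bound sought by Le Priol et al. (2021) cannot take the form of a uniform $O(1/n)$ rate, whatever the prior. Such a rate already fails for three binary variables. Inequality (2) describes which bounds can replace it, and self-concordance decides when the MLE itself suffices.

Three questions remain. We do not know the optimal dependence on $d$ in Theorem 1. We do not know whether one value of $n$ suffices in condition 2 of Theorem 2. It is also open whether an efficient method, such as a variant of stochastic mirror descent, can match the estimator (3).

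# Appendix

## A PROOFS FOR ATTAINABLE BOUNDS

We may assume that $r$ is finite somewhere.

### A.1 Proof of Theorem 1(a)

Fix $\theta_0$ and put $t=2(d+1)n$. For each $\theta$ with $r(\theta)<\infty$, the set
$$\{\eta:\ D(\theta\|\eta)\le2e\,r(\theta)e^{tD(\theta_0\|\theta)}\}$$
is compact and convex. By Helly's theorem, it suffices to find a common point for any $d+1$ such parameters $\theta_1,\dots,\theta_{d+1}$.

Let $\delta_i=D(\theta_0\|\theta_i)$, and let $\ell_i$ be the log-likelihood ratio of $\theta_0$ to $\theta_i$ for the whole sample. Since $(\ell-1)_+\le e^{-\ell}-1+\ell$, we have $\mathbb E_{\theta_0}(\ell_i-1)_+\le n\delta_i$. Markov's inequality gives
$$\mathbb P_{\theta_0}(\ell_i>1+t\delta_i)\le n/t .$$
This also holds when $\delta_i=0$, since then $\ell_i=0$. So the event $G=\{\ell_i\le1+t\delta_i\text{ for all }i\}$ has probability at least $1/2$ under $\theta_0$. Changing measure,
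$$\mathbb E_{\theta_0}[D(\theta_i\|\hat\theta)\mid G]\le2e^{1+t\delta_i}\,\mathbb E_{\theta_i}D(\theta_i\|\hat\theta)\le2e\,r(\theta_i)e^{t\delta_i}.$$
The function $D(\theta_1\|\cdot)$ grows at least linearly, so $\eta=\mathbb E_{\theta_0}[\hat\theta\mid G]$ exists. By Jensen's inequality, it is the required common point. ∎

### A.2 A Pilot Estimate for the Reversed Divergence

Split the data into $k=2d(d+1)$ blocks of size $m=\lfloor n/k\rfloor\ge1$. Let $Y_1,\dots,Y_k$ be the block means of $T$. By the centerpoint theorem, there is a point $\tilde\mu$ such that every closed half-space containing it contains at least $k/(d+1)=2d$ of the $Y_i$.

The next lemma combines the median-of-means idea (Nemirovski and Yudin, 1983) with counting support constraints (Calafiore and Campi, 2005).

**Lemma 1.** *Let $b=\log(2e(d+1))$. For all $\theta$ and $x\ge0$,*
$$\mathbb P_\theta\big(mI_\theta(\tilde\mu)>2b+x\big)\le e^{-dx}.$$

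*Proof.* Fix $s>0$ and put $\ell_u(y)=\langle u,y-\mu\rangle-\Lambda_\theta(u)$. For each fixed $u$, Chernoff's bound gives $\mathbb P_\theta(\ell_u(Y_i)\ge s)\le e^{-ms}$. The sets $C_i=\{u:\ell_u(Y_i)\ge s\}$ are closed and convex, and they do not contain $0$.

Suppose $I_\theta(\tilde\mu)>s$. By (1), some $u$ has $\ell_u(\tilde\mu)>s$. The centerpoint property gives a set $J$ of $2d$ indices with $\bigcap_{i\in J}C_i\ne\emptyset$. Let $u_J$ be the point of least norm in this intersection.

Apply Helly's theorem to the sets $(C_i)_{i\in J}$ and the open ball $\{|u|<|u_J|\}$. Some $d+1$ of them have empty intersection, and the ball must be among these. Hence $u_J=u_{J'}$ for some $J'\subset J$ of size $d$.

For fixed $J'$, the point $u_{J'}$ is independent of the other blocks, and $d$ of those blocks must satisfy $\ell_{u_{J'}}(Y_i)\ge s$. A union bound gives
$$\mathbb P_\theta(I_\theta(\tilde\mu)>s)\le\binom kd^2e^{-msd}\le e^{2bd-msd}.\qquad∎$$

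### A.3 Proof of Theorem 1(b)

We first claim that for every $y$ with $A^*(y)<\infty$, there is $\eta(y)\in\Theta$ such that
$$D(\theta\|\eta(y))\le r(\theta)e^{tI_\theta(y)}\qquad\text{for all }\theta.\tag{4}$$
For $y\in\mathcal M$, this is (2). Otherwise, approach $y$ along a segment from a point of $\mathcal M$. Each closed convex function $I_\theta$ converges to $I_\theta(y)$ along the segment. The corresponding points $\eta$ remain in a compact subset of $\Theta$, by (4) at one $\theta$ with $r(\theta)<\infty$. Any limit point satisfies (4).

By (1), condition (4) says that the objective in (3), with $y$ in place of $\tilde\mu$, is at most $e^{tA^*(y)}$. That objective is lower semicontinuous in $(y,\eta)$. So (4) defines a Borel set with compact sections, and $\eta(y)$ can be chosen Borel (Kechris, 1995, Thm. 18.18). The same selection theorem applies to the centerpoint.

By Lemma 1, $A^*(\tilde\mu)<\infty$ almost surely. Put $\hat\theta=\eta(\tilde\mu)$. Since $n\ge c_dt=5btk$ and $bt\ge1$, we have $m\ge4bt$. Lemma 1 and $4b>9$ give
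$$\mathbb E_\theta D(\theta\|\hat\theta)\le r(\theta)\,\mathbb E_\theta e^{tI_\theta(\tilde\mu)}\le r(\theta)\,\frac{e^{1/2}}{1-1/(4bd)}\le2r(\theta).\qquad∎$$

## B PROOFS FOR GAMMA, BETA AND DIRICHLET

By Corollary 1, it suffices to show that $\rho(t)=\infty$ for every $t>0$. Fix $t$ and put $a=1/(2t)$.

**Gamma.** In the shape–rate parametrization, let $\theta_0=(a,1)$ and $\theta_b=(a,b)$ with $b\le1$. Then
$$D(\theta_0\|\theta_b)=a(b-1-\log b)\le a\log(1/b),$$
so $e^{-tD(\theta_0\|\theta_b)}\ge\sqrt b$. For any fixed $\eta=(a',b')$, we have $D(\theta_b\|\eta)=ab'/b+O(\log(1/b))$ as $b\to0$. The product of these two quantities is unbounded.

**Beta.** Let $\theta_0=(a,b)$ and $\theta_1=(a,1)$, with $b\to\infty$. Constants below do not depend on $b$. The ratio $p_{\theta_0}/p_{\theta_1}$ is at most $\Gamma(a+b)/(\Gamma(a+1)\Gamma(b))=O(b^a)$. So if $\rho(t)<\infty$, there is $\eta=(a',b')$ with
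$$D(\theta_0\|\eta)\le C,\qquad D(\theta_1\|\eta)\le C\sqrt b .$$
The masses $p_{\theta_0}([1/b,2/b])$ and $p_{\theta_1}([1/2,1])$ are bounded below. The inequality $\mathrm{KL}(p\|q)\ge p(E)\log(1/q(E))-\log2$ gives
$$p_\eta([1/b,2/b])\ge c_0>0,\qquad p_\eta([1/2,1])\ge e^{-C\sqrt b}.\tag{5}$$

Let $q$ be the density of $y=\log(x/(1-x))$ under $\eta$. It satisfies $(\log q)'=a'-(a'+b')x$. By (5), $q(y_0)\ge c_0$ at some $y_0$ corresponding to $x\le2/b$. Since $q$ integrates to one, it takes a value at most $c_0/2$ on $[y_0,y_0+2/c_0]$.

By the mean value theorem, $(\log q)'\le-c$ at a point corresponding to some $x_2\le C/b$. Hence $a'+b'\ge cb$. For large $b$ and $x\ge1/4$, it follows that
$$(\log q)'\le-(a'+b')(x-x_2)\le-cb.$$
So $q(y)\le e^{-cb}q(y-\log3)$ for $y\ge0$. Integrating gives $p_\eta([1/2,1])\le e^{-cb}$, which contradicts (5).

**Dirichlet.** With $k$ coordinates, give the first $k-1$ the parameter $a/(k-1)$, and give the last the parameter $b$ or $1$. The sum $x$ of the first $k-1$ coordinates has the two beta laws above. The conditional law given $x$ is the same in both cases, so $D(\theta_0\|\theta_1)$ is unchanged. Under any Dirichlet law $\eta$, the sum $x$ is beta distributed. The previous argument therefore applies to this marginal. ∎

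## C SELF-CONCORDANCE IS SUFFICIENT

We prove Theorem 3(a), which gives $1\Rightarrow3$ in Theorem 2. The implication $3\Rightarrow2$ is immediate.

Fix $\theta$ and let $X=\sqrt n\,\nabla^2A(\theta)^{-1/2}(\bar T_n-\mu)$. Its cumulant generating function $\Lambda$ is $\varepsilon$-self-concordant, with $\varepsilon^2=M^2/n\le1/(16d)$. It satisfies $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=\mathrm{Id}$. When the MLE exists, $n$ times its loss equals $\Lambda(\hat u)$, where $\nabla\Lambda(\hat u)=X$. We may assume $\varepsilon>0$ by a limiting argument.

If $\varepsilon|u|<1$, then $u\in\operatorname{dom}\Lambda$ and
$$(1-\varepsilon|u|)^2\,\mathrm{Id}\preceq\nabla^2\Lambda(u)\preceq(1-\varepsilon|u|)^{-2}\,\mathrm{Id}\tag{6}$$
(Nesterov, 2004, Thms. 4.1.5–4.1.6). In particular $\Lambda\le1$ on $B(0,1)$, so $\mathbb E|X|^3\le C_d$.

**A bound on the parameter.** Let $u\in\operatorname{dom}\Lambda$, $s=\Lambda^*(\nabla\Lambda(u))$ and $g(\tau)=\Lambda(\tau u)$. Self-concordance gives $g''(\tau)\ge|u|^2/(1+\varepsilon|u|\tau)^2$. Hence
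$$s=\int_0^1\tau g''(\tau)\,d\tau\ge\varepsilon^{-2}\Big(\log(1+\varepsilon|u|)-\frac{\varepsilon|u|}{1+\varepsilon|u|}\Big).$$
If $\varepsilon|u|\le1$, the integral is at least $|u|^2/8$. Otherwise $\varepsilon^2s\ge1/8$ and $\varepsilon|u|\le e^{1+\varepsilon^2s}$. In both cases,
$$|u|\le L(s):=8\sqrt s\,e^{\varepsilon^2s}.\tag{7}$$

**A tail bound.** Let $s\ge1$. Let $E_s$ be the event that the MLE does not exist or that $\Lambda^*(X)>s$.

Follow the segment from $0$ to $X$ inside the open range of $\nabla\Lambda$. As long as $\Lambda^*\le s$, the corresponding parameter satisfies $\Lambda(u)\le\langle u,\nabla\Lambda(u)\rangle\le L(s)|X|$. It thus stays in a compact subset of the domain, and the segment cannot leave the range.

Therefore, on $E_s$, there are $\lambda\in(0,1)$ and $u$ with $\nabla\Lambda(u)=\lambda X$ and $\Lambda^*(\lambda X)=s$. The concave function $\ell(w)=\langle w,X\rangle-\Lambda(w)$ then satisfies $\ell(u)\ge s$.

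We now use the method of mixtures. The average of $\ell$ over $B(0,1)$ is at least $-1$. Substituting $w=(u+z)/2$ and applying concavity and Jensen's inequality, we get on $E_s$
$$\int_{|w|\le L(s)}e^{\ell(w)}dw\ge2^{-d}e^{s/2}\int_{|z|\le1}e^{\ell(z)/2}dz\ge2^{-d}e^{(s-1)/2}\operatorname{vol}B(0,1).$$
Since $\mathbb Ee^{\ell(w)}\le1$ for each $w$, Markov's inequality yields
$$\mathbb P(E_s)\le e^{1/2}(2L(s))^de^{-s/2}\le e^{1/2}(16\sqrt s)^de^{-7s/16}.$$
So the MLE exists almost surely. By (7) and $3\varepsilon^2\le3/16$, we have $\mathbb E|\hat u|^3\le C_d$.

**The expansion.** If $\varepsilon|\hat u|\le1/2$, then (6) gives $|X-\hat u|\le C\varepsilon|\hat u|^2$ and $|\Lambda(\hat u)-|\hat u|^2/2|\le C\varepsilon|\hat u|^3$. Otherwise, we use $0\le\Lambda(\hat u)\le|\hat u||X|$ and $1\le2\varepsilon|\hat u|$. In both cases,
$$\big|\Lambda(\hat u)-|X|^2/2\big|\le C\varepsilon(|\hat u|^3+|X|^3).$$
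Taking expectations and using $\mathbb E|X|^2=d$ completes the proof. ∎

## D SELF-CONCORDANCE IS NECESSARY

**Proposition 2.** *Fix $d$, an infinite set $\mathcal N$ of sample sizes, and positive numbers $(K_n)_{n\in\mathcal N}$. There is a finite $M$ such that every $d$-dimensional family with $\sup_\theta R_n^{\rm MLE}(\theta)\le K_n$ for all $n\in\mathcal N$ is $M$-self-concordant.*

This gives $2\Rightarrow1$ in Theorem 2. For Theorem 3(b), apply it to the family of sums of $N$ observations. That family has log-partition function $NA$, and its MLE from $j$ samples has risk at most $K/j$. If $NA$ is $M_0$-self-concordant, then $A$ is $M_0\sqrt N$-self-concordant.

To prove the proposition, suppose it fails. We then have a sequence of families satisfying the risk bounds, with members $Q_k$ under which the skewness of some linear statistic tends to infinity. We identify each member with the law of $T$. Risks and skewness are invariant under affine changes of $T$. We pass to subsequences freely.

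### D.1 Choosing a Base Point

Say that $x$ is *covered* by $z_1,\dots,z_m$ if $x=\sum\alpha_iz_i$ with $\sum\alpha_i=1$ and all $|\alpha_i|\le1$. Among any $m+1$ points, all but at most $d+1$ are covered by the others. To see this, choose among them a simplex of maximal volume in their affine hull, and apply Cramer's rule.

Fix $n_1\in\mathcal N$ and $m=4(d+1)$. Let $Z_0,\dots,Z_m$ be independent copies of $\bar T_{n_1}$ under $Q_k$. By exchangeability, $Z_0$ is covered by the others with probability at least $3/4$. Markov's inequality, applied to the conditional probability of this failing and to the loss of the MLE, gives a value $x_k$ of $Z_0$ with two properties:

- it is covered by $Z_1,\dots,Z_m$ with probability at least $1/2$;
- the member $P_k$ with mean $x_k$ exists and satisfies $\mathrm{KL}(Q_k\|P_k)\le3K_{n_1}$.

Translate so that $x_k=0$. Let $\Lambda_k\ge0$ be the cumulant generating function of $P_k$. By John's theorem, after a linear change of $T$,
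$$B(a_k,1)\subseteq\{\Lambda_k\le1\}\subseteq B(a_k,d).$$
The middle set contains $0$, so $|a_k|\le d$. Convexity then gives
$$\Lambda_k(u)\ge|u|/(2d)\qquad\text{whenever }|u|>2d.\tag{8}$$

If $\Lambda_k(u)\le1$, then $\mathbb E_{P_k}|\langle u,T\rangle|=2\,\mathbb E_{P_k}\langle u,T\rangle_+\le2e$. So $(P_k)$ is tight, and the KL bound makes $(Q_k)$ tight as well. We may assume that $a_k\to a$, and that $P_k\to P$ and $Q_k\to Q$ weakly. Lower semicontinuity of the KL gives $Q\ll P$.

Covering $0$ is a closed condition on $(z_1,\dots,z_m)$. By the portmanteau theorem, $0$ lies in the affine hull of the support of $Q$. Consequently, **the affine hull $V$ of the support of $P$ is a linear subspace.** This is the purpose of the choice of $x_k$.

### D.2 The Limit Function

We may assume that $\Lambda_k$ epi-converges to a closed convex function $\Lambda\ge0$. This means that $\liminf\Lambda_k(u_k)\ge\Lambda(u)$ whenever $u_k\to u$, and that $\Lambda_k(u_k)\to\Lambda(u)$ for some such sequence. The set $U=\operatorname{int}\operatorname{dom}\Lambda$ contains $a$, and the convergence is uniform on compact subsets of $U$ (Rockafellar and Wets, 1998, Thms. 7.6 and 7.17).

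The function $\Lambda$ satisfies (8). By uniform integrability, it coincides on $U$ with the cumulant generating function of $P$. For the same reason, the derivatives of $\Lambda_k$ converge locally uniformly on $U$.

Call $u\in\operatorname{dom}\Lambda\setminus U$ an *edge point*. We will show that there are none.

Given an edge point $u$, choose $y_k\to u$ with $\Lambda_k(y_k)\to\Lambda(u)$. On the ray from $a$ through $y_k$, choose $u_k$ beyond $y_k$ with $\Lambda_k(u_k)=\Lambda(u)+1$. By (8), the sequence $(u_k)$ is bounded. Its limit points lie in $\operatorname{dom}\Lambda$, on the ray from $a$ through $u$, at or beyond $u$. Since $a\in U$ and $u\notin U$, this forces $u_k\to u$.

Put $g_k=\nabla\Lambda_k(u_k)$. Convexity gives $\langle g_k,u_k-y_k\rangle\ge1-o(1)$, so $|g_k|\to\infty$. Let $v(u)$ be a limit point of $g_k/|g_k|$. For $y\in U$, the quantity $\langle g_k,y-u_k\rangle\le\Lambda_k(y)$ is bounded above, so $\langle v(u),y-u\rangle\le0$. Since $a$ is interior,
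$$\langle v(u),a-u\rangle<0 .\tag{9}$$

### D.3 The Limit of the MLE

For $n\in\mathcal N$, let $X_k$ and $W_k=\nabla\Lambda_k^*(X_k)$ be the sample mean and the MLE under $P_k$. We have $\mathbb E\Lambda_k(W_k)\le K_n$, so these pairs are tight by (8).

By a diagonal argument, we may assume that $(X_k,W_k)$ converges in law to a pair $(X^n,W^n)$, for every $n\in\mathcal N$. Here $X^n$ is distributed as the mean of $n$ samples from $P$. Since $W_k$ maximizes $\langle X_k,\cdot\rangle-\Lambda_k$, Skorokhod's representation and epi-convergence give
$$X^n\in\partial\Lambda(W^n)\quad\text{almost surely}.\tag{10}$$

Now let $u$ be an edge point, with $u_k$ and $g_k$ as above. Use the risk bound at the parameter $u_k$. The loss there is at least $\langle g_k,u_k-W_k\rangle-\Lambda_k(u_k)$. The likelihood ratio of this parameter to $P_k$ is
$$\exp\big(n(\langle u_k,X_k\rangle-\Lambda_k(u_k))\big),$$
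which is bounded below on $\{|X_k|\le L\}$ for each fixed $L$. Hence
$$\sup_k\ \mathbb E_{P_k}\big[\langle g_k,u_k-W_k\rangle_+\,\mathbf 1\{|X_k|\le L\}\big]<\infty .$$
Divide by $|g_k|$, pass to the limit, and then let $L\to\infty$. We obtain
$$\langle v(u),W^n-u\rangle\ge0\quad\text{almost surely}.\tag{11}$$
Conditions (10) and (11) are closed. They therefore hold on the whole support of $(X^n,W^n)$, for all edge points simultaneously.

### D.4 The Limit Family Is Regular and Minimal

Let $F=(a+V^\perp)\cap\operatorname{dom}\Lambda$. Since $V$ is a linear subspace, $\langle z,T\rangle=0$ holds $P$-almost surely for each $z\in V^\perp$. So $\Lambda$ is constant on $F\cap U$, and on all of $F$ by closedness. By (8), $F$ is compact.

Let $x_0=\nabla\Lambda(a)$. If $w\in\partial\Lambda^*(x_0)$, then $\Lambda$ is affine on the segment $[a,w]$. Thus $w-a\in\ker\nabla^2\Lambda(a)=V^\perp$, and $w\in F$. So $\partial\Lambda^*(x_0)$ is nonempty and bounded. It follows that $\partial\Lambda^*$ is bounded near $x_0$; its graph is also closed (Rockafellar, 1970, Thms. 23.4, 24.4 and 24.7).

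The point $x_0$ is the mean of a tilt of $P$, which has the same null sets as $P$. By the law of large numbers, any given neighborhood of $x_0$ contains $X^n$ with positive probability for all large $n\in\mathcal N$. We can thus pick points $(x_n,w_n)$ in the support of $(X^n,W^n)$ with $x_n\to x_0$. By (10) and (11), a limit point $w$ of $(w_n)$ satisfies
$$w\in F,\qquad\langle v(u),w-u\rangle\ge0\ \text{ for every edge point }u .\tag{12}$$

Suppose $w\ne a$. The ray from $w$ through $a$ leaves the compact set $F$ at an edge point $u$. Then $w-u$ is a positive multiple of $a-u$, so (9) contradicts (12). Hence $w=a$.

Comparing (9) with (12) again shows that there are no edge points. So $\operatorname{dom}\Lambda=U$. The set $F$ is then both compact and relatively open in $a+V^\perp$, which forces $V=\mathbb R^d$. In particular, $\nabla^2\Lambda\succ0$ on $U$.

By (10), $X^n$ is now almost surely the mean of a tilt of $P$. Such a mean lies on no supporting hyperplane of the support of $P$. Therefore **$P$ gives zero mass to every supporting hyperplane**, since otherwise all $n$ samples would fall on one with positive probability.

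### D.5 Returning to the Skewed Members

Write $\ell_k=\log(dQ_k/dP_k)=\langle\tau_k,T\rangle-\Lambda_k(\tau_k)$. We have $\mathbb E_{Q_k}|\ell_k|\le3K_{n_1}+2$, so both $\ell_k$ and $T$ are tight under $Q_k$.

Suppose $|\tau_k|\to\infty$, with $\tau_k/|\tau_k|\to z$. By tightness, we may assume that $\Lambda_k(\tau_k)/|\tau_k|$ has a finite limit $\gamma$, and then $Q(\langle z,T\rangle=\gamma)=1$. On the other hand, $P_k(\ell_k>s)\le e^{-s}$ implies $P(\langle z,T\rangle>\gamma)=0$. Since $Q\ll P$, the law $P$ charges a supporting hyperplane. This contradicts §D.4.

So $(\tau_k)$ is bounded, and tightness shows that $\Lambda_k(\tau_k)$ is bounded too. Thus $\tau_k\to\tau\in\operatorname{dom}\Lambda=U$. The second and third derivatives of $\Lambda_k$ at $\tau_k$ converge, and the limiting Hessian is positive definite. The skewness under $Q_k$ is therefore bounded in every direction, a contradiction. ∎

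## E PROOFS FOR FINITE SAMPLE SPACES

Constants in this appendix depend on the family. The *mass* of $f\in\mathcal L$ is $\sum_x\nu(x)e^{f(x)}$. Normalizing $\nu e^f$ gives a member $\theta_f$ of the family. Put
$$\mathrm{kl}(f,g)=\sum_x\nu(x)e^{f(x)}\phi\big(g(x)-f(x)\big),\qquad\phi(\delta)=e^\delta-1-\delta .$$
If $f$ has mass $t$, then
$$tD(\theta_f\|\theta_g)\le\mathrm{kl}(f,g),\quad\text{with equality if $g$ has mass $t$.}\tag{13}$$

We have $\phi(\delta)\ge|\delta|-1$. Moreover, each term of $\mathrm{kl}$ is decreasing in $f(x)$ while $f(x)<g(x)$. Hence $\mathrm{kl}(f,g)\le s$ implies
$$g(x)\le f(x)_++C(1+s)\ \text{ for all }x,\qquad|g(x)-f(x)|\le C(1+s)\ \text{ if }f(x)\ge-1.\tag{14}$$

We also use the bound of Hoffman (1952). The distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints, and the constant does not depend on the right-hand sides.

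By Corollary 1, it suffices to find the order of $\rho(t)$ as $t\to\infty$.

### E.1 Upper Bounds

Represent $\theta_0$ by $f_0\in\mathcal L$ of mass $t\ge2$. Put $J=\{f_0\ge0\}$ and $\mathcal P=\mathcal P(J,f_0)$. For $x\notin J$, let
$$\sigma_x=\min_{h\in\mathcal P}(-h(x))\ge0.$$
Choose any $\hat f\in\mathcal P$. Let $f$ have mass $t$, and put $s=\mathrm{kl}(f_0,f)$. We bound $\mathrm{kl}(f,\hat f)$ term by term.

For $x\in J$, we have $\hat f(x)=f_0(x)$, and $\delta=f(x)-f_0(x)$ satisfies $|\delta|\le C(1+s)$ by (14). Since $e^\delta\phi(-\delta)\le e^{|\delta|}\phi(\delta)$, the term at $x$ is at most $se^{C(1+s)}$.

By (14), $f$ violates the constraints of $\mathcal P$ by at most $C(1+s)$. Hoffman's bound then gives $f(x)\le-\sigma_x+C(1+s)$ for $x\notin J$. The term at such an $x$ is at most $\nu(x)[e^{f(x)}(f(x)_++|\hat f(x)|)+1]$. Altogether,
$$\mathrm{kl}(f,\hat f)\le CHe^{Cs},\qquad H:=1+\sum_{x\notin J}e^{-\sigma_x}|\hat f(x)| .$$
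By (13), if $\hat f$ can be chosen with $H\le H(t)$ for every $f_0$, then $\rho(Ct)\le CH(t)/t$.

**In general.** On $J$ we have $0\le f_0\le C\log t$. Hoffman's bound, applied to the zero function, gives $\hat f\in\mathcal P$ with $\max|\hat f|\le C\log t$. So $\rho(t)=O((\log t)/t)$.

**Under (C).** Fix $J$. The functions $f_0$ for which $(J,f_0)$ is admissible form a polyhedral cone. On it, each $\sigma_x$ is the value of a linear program, and so is piecewise linear and positively homogeneous in $f_0$. Split the cone into finitely many polyhedral cones on which all the $\sigma_x$ are linear.

For each generator $h$ of these cones, (C) provides $\hat h\in\mathcal P(J,h)$ with $\hat h(x)=0$ whenever $\sigma_x(h)=0$. There are finitely many generators and finitely many $J$. So $|\hat h(x)|\le C\sigma_x(h)$ off $J$, with a common constant $C$.

Write $f_0=\sum\alpha_ih_i$ within one cone, with $\alpha_i\ge0$, and set $\hat f=\sum\alpha_i\hat h_i$. Then $\hat f\in\mathcal P$ and $|\hat f(x)|\le C\sigma_x$ off $J$. Hence $H\le C$, and $\rho(t)=O(1/t)$.

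### E.2 Lower Bounds

**In general.** Fix $\theta_0$ and $u\ne0$. Let $\theta_\pm=\theta_0\pm u/\sqrt t$, with means $\mu_\pm$. Then $tD(\theta_0\|\theta_\pm)\le C$ for large $t$. For every $\eta$,
$$D(\theta_+\|\eta)+D(\theta_-\|\eta)\ge A^*(\mu_+)+A^*(\mu_-)-2A^*\Big(\frac{\mu_++\mu_-}2\Big)\ge\frac ct .$$
So $\rho(t)\ge c/t$.

**When (C) fails.** Let $(J,f_0)$ witness the failure. Let $Z$ be the set of $x\notin J$ at which some $f_x\in\mathcal P(J,f_0)$ vanishes. Then $Z$ is nonempty, and the linear system
$$f\in\mathcal L,\qquad f=f_0\text{ on }J,\qquad f\le0\text{ off }J,\qquad f=0\text{ on }Z\tag{15}$$
is infeasible. Since linear programs attain their minimum, every $f\in\mathcal L$ violates (15) by at least some $c_0>0$. The zero function does not solve (15), so we may rescale to have $\max_Jf_0=1$.

Let $\bar f$ be the average of $(f_x)_{x\in Z}$. For large $L$, let $t$ be the mass of $L\bar f$. It depends continuously on $L$, and $t\asymp e^L$. Put $\theta_0=\theta_{L\bar f}$ and $\theta_x=\theta_{Lf_x}$.

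Off $J$ we have $|f_x|\le|Z|\,|\bar f|$, and $ze^{-z}$ is bounded for $z\ge0$. So $\mathrm{kl}(L\bar f,Lf_x)\le C$, and (13) gives $tD(\theta_0\|\theta_x)\le C$.

The mass of $Lf_x$ is $t+O(1)$. Thus the representative of $\theta_x$ with mass $t$ differs from $Lf_x$ by at most $1$. Given any $\eta$, let $g$ be its representative with mass $t$, and put $s=t\max_{x\in Z}D(\theta_x\|\eta)$. By (13) and (14), $g/L$ violates (15) by at most $C(1+s)/L$. Therefore $s\ge cL$ for large $L$, and $\rho(t)\ge c(\log t)/t$. This proves Theorem 4. ∎

### E.3 Proof of Corollary 2

**Decomposable models.** The variables can be ordered so that the model consists of all positive products $\prod_ip(x_i\mid x_{\mathrm{pa}(i)})$, where $\mathrm{pa}(i)$ is the set of earlier neighbors of $i$ (Lauritzen, 1996). Estimate each conditional law by add-one smoothing. The result lies in the model.

For a binomial variable $N$ with parameters $(m,q)$, we have $\mathbb E[q/(N+1)]\le1/(m+1)$. With Jensen's inequality, this gives the classical bound $\log\frac{m+k}{m+1}\le\frac{k-1}{m+1}$ on the risk of add-one smoothing with $k$ states and $m$ samples.

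Apply the same binomial inequality to the count of each parent configuration. The chain rule then bounds the total risk by $d/(n+1)$. The matching lower bound is in §E.2.

**Restriction to a face.** Let $E\subseteq\mathcal X$ be the zero set of some $h\in\mathcal L$ with $h\le0$. If (C) fails for the restriction $\mathcal L|_E$, then it fails for $\mathcal L$. To see this, extend the witnesses $f_0$ and $f_x$ to members of $\mathcal L$, and add a large multiple of $h$ to make them negative off $E$. Keep the same $J$. Any $\hat f$ satisfying (C) would then restrict to a solution of (15) on $E$.

**Other models.** If the model is not decomposable, then $\Delta$ has a minimal non-face $S$ with $|S|\ge3$, or its graph has a chordless cycle $S=(1,\dots,k)$ with $k\ge4$.

Fix the variables outside $S$, and restrict those in $S$ to two states. In the case of a cycle, also impose $x_3=\dots=x_k$. The resulting set $E$ is the zero set of a nonpositive sum of vertex and edge functions. In both cases $E$ can be identified with $\{0,1\}^j$ for some $j\ge3$, and
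$$\mathcal L|_E=\Big\{f:\ \sum_{x\text{ even}}f(x)=\sum_{x\text{ odd}}f(x)\Big\}.$$

Take distinct even points $e_1,e_2,e_3$. Let $J=E\setminus\{e_1,e_2\}$ and $f_0=\mathbf 1_{e_3}-\mathbf 1_{e_1}$. The polyhedron $\mathcal P(J,f_0)$ is the segment
$$f(e_1)+f(e_2)=-1,\qquad f(e_1)\le0,\qquad f(e_2)\le0 .$$
Each of the two values can vanish, but they cannot vanish together. So (C) fails, and Theorem 4 gives the rate $(\log n)/n$.

Finally, the faces of an Ising model are the vertices and edges of its graph. It is decomposable exactly when the graph is chordal and has no triangle, that is, when the graph is a forest. ∎
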